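# When Do Periodic Agents Settle? A Short Proof of the Computational Inversion of the No-Trade Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Deng study two agents who play periodic action sequences, with periods that tend to infinity and have ratio tending to one. They prove that such agents approach a Nash equilibrium in every finite game exactly when their periods are eventually unequal. We give a short proof based on two observations. Sliding one agent's sequence by the difference of the periods leaves both payoffs unchanged, which yields equilibrium. Copying an opponent whose period shares a large divisor with one's own wins a game of hide-and-seek, which yields the converse. The same two lemmas prove Li and Deng's correspondence theorem and their extension to almost coprime periods, with explicit error bounds.

## 1 Introduction

When do agents who share their beliefs have a reason to trade? The no-trade theorem of Milgrom and Stokey [5], following Aumann [1], identifies conditions under which private information gives them none. A separate literature limits what agents can compute, typically by letting finite automata play repeated games [2, 7, 9].

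Li and Deng [3] connect these themes. They measure an agent's computational power by the period of its action sequence, and they read a failure to approach equilibrium as trade. For two agents whose periods tend to infinity with ratio tending to one, their main theorem says:

1. If the periods are **eventually unequal**, the agents approach equilibrium in every finite game.
2. If the periods are **equal infinitely often**, there is a finite game in which they cannot.

Their proof, the only earlier one we know, uses the *counterpoint technique* and passes through eleven auxiliary statements. It settles coprime periods by counting which positions meet. It then groups positions into bundles, expresses payoffs and deviation gains through a family of mixed profiles, and shows that this family converges uniformly. The general converse combines the same decomposition with a uniqueness and compactness argument.

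We replace this development with two lemmas. The first studies a single function, the payoff as one sequence slides past the other. This function has a short period and varies slowly, so it stays near its mean, and its mean is a payoff of the original game. The second lemma exhibits one deviation for each player in hide-and-seek. For the main theorem we need no number theory, and the only outside result is Nash's existence theorem [6]. The complete proof is in Appendix A.

Several ingredients are borrowed. The three theorems are Li and Deng's, as is the Matching Pennies argument for equal periods that our second lemma extends. Our equilibrium strategies are their "simple melodies," drawn on the real line. Averaging over a uniform offset is a standard device, used for instance in systematic sampling [4]. It is also standard that the cross-correlation of two periodic sequences inherits both periods, and that coprime periods give exact independence (for the latter, see [8, Proposition 7]). Our contribution is to combine these into a proof that needs no decomposition of the play.

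## 2 Unfolding Games: The Model in Periodic Form

### 2.1 From Sequences to Averages

Let $\mathcal G$ be a two-player game with finite action sets $S_1,S_2$ and payoffs $u_1,u_2$, extended bilinearly to mixed strategies. A positive affine change of payoffs affects none of the theorems, so we assume that payoffs lie in $[0,1]$.

In the *unfolding* of $\mathcal G$, a player of *rationality level* $\tau_i$ chooses a finite prefix followed by endless repetitions of a word of length $\tau_i$. Each player receives the long-run average payoff. As in [3, Definition 2.3], the word is arbitrary. Remark A.6 treats the variant in which $\tau_i$ must be the least period.

In all late rounds, such a sequence agrees with a unique $\tau_i$-periodic function on $\mathbb Z$. Long-run averages ignore finitely many rounds, so we identify the two. For a periodic $f:\mathbb Z\to\mathbb R$, write $\langle f(t)\rangle$ for its average over a period. This average does not depend on the period chosen, and it is unchanged when $t$ is shifted by an integer.

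**Definition 2.1 (Payoffs and folding).** A strategy of player $i$ is a $\tau_i$-periodic function $\mathbb Z\to S_i$. The payoffs of a profile $(x,y)$ are
$$u_i^{\mathrm{uf}}(x,y)=\big\langle u_i(x(t),y(t))\big\rangle .$$
The *folding* $\operatorname{fld}(x)$ is the mixed strategy that gives each action its frequency in $x$.

### 2.2 Equilibrium as Computational Power Grows

A profile is an *$\epsilon$-NE* if neither player gains more than $\epsilon$ by switching to another strategy of the same level.

**Definition 2.2 (Almost rational agents).** Two agents are *almost rational* if their levels are sequences $\tau_1(n),\tau_2(n)\to\infty$. Put $m_n=\min\{\tau_1(n),\tau_2(n)\}$. The agents are *almost identical* if $|\tau_1(n)-\tau_2(n)|/m_n\to0$.

**Definition 2.3 (Reaching equilibrium).** The agents *reach a Nash equilibrium* in $\mathcal G$ along profiles $s^{(n)}$ if each $s^{(n)}$ is an $\epsilon_n$-NE at levels $\tau_1(n),\tau_2(n)$ and $\epsilon_n\to0$.

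## 3 Almost Identical Agents and the Conditions for Equilibrium

### 3.1 Main Result: Equal Levels Are the Only Obstruction

**Theorem 3.1** (Li and Deng [3, Theorem 3.5]). *For two almost rational, almost identical agents, the following are equivalent:*

1. *$\tau_1(n)\ne\tau_2(n)$ for all sufficiently large $n$.*
2. *The agents reach a Nash equilibrium in every finite two-player game.*

### 3.2 Recovering the Equilibria of the Original Game

The proof also identifies the limit, which may be any equilibrium we choose.

**Theorem 3.2** (Li and Deng [3, Theorem 3.6]). *Let two almost rational, almost identical agents have $\tau_1(n)\neq\tau_2(n)$ for all large $n$. For every mixed Nash equilibrium $\sigma$ of a finite two-player game, they reach a Nash equilibrium along profiles $s^{(n)}$ with*
$$\operatorname{fld}\big(s_i^{(n)}\big)\to\sigma_i\quad\text{and}\quad u_i^{\mathrm{uf}}\big(s^{(n)}\big)\to u_i(\sigma)\qquad(i=1,2).$$

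### 3.3 Proof Idea and Example

Consider Matching Pennies, where a match pays 1 to player 1 and a mismatch pays 1 to player 2.

#### Case 1: Sliding (Levels $n$ and $n+d$)

Let player 2 show heads for half of her cycle and tails for the rest. Sliding her sequence by $n+d$ rounds changes nothing. Sliding it by $n$ rounds preserves the average payoff, because player 1 repeats after $n$ rounds. Hence a slide by $d$ rounds preserves the payoff too.

Every slide is therefore equivalent to one of fewer than $d$ rounds, which alters at most $2d$ of her moves per cycle. But a uniformly random slide turns each of her moves into a fair coin. So every strategy of player 1 earns within $2d/(n+d)$ of $1/2$.

#### Case 2: Copying (Equal Levels)

Player 1 can now copy player 2 and earn 1. Player 2 can earn at least $1/2$ by always showing the side that player 1 uses least. Their actual payoffs sum to 1, so one of them can gain at least $1/4$.

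## 4 Discussion

The proof makes two features of the model explicit.

1. **Unequal periods stand in for a random start.** A player who began her cycle at a uniformly random point would play an exact mixed strategy. With close but unequal periods, a player who uses each action in one block obtains nearly the same protection deterministically.
2. **One ratio controls the error.** At fixed levels, put $\gamma=\gcd(\tau_1,\tau_2)/\min\{\tau_1,\tau_2\}$. Every game with payoffs in $[0,1]$ and at most $r$ actions per player has a $2r\gamma$-NE (Section A.2). Some $2\times2$ game with payoffs in $[0,1]$ has no $\epsilon$-NE with $\epsilon<\gamma/8$ (Remark A.5).

These bounds leave open how the worst-case error depends on $r$.

## Appendix A: The Sliding Technique

### A.1 Beyond Almost Identical Levels

Alongside Theorems 3.1 and 3.2 we prove their general form, which needs no further lemma.

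**Theorem A.1** (Li and Deng [3, Theorem B.3]). *Two almost rational agents reach a Nash equilibrium in every finite two-player game if and only if their levels are almost coprime, meaning that*
$$\gcd(\tau_1(n),\tau_2(n))/m_n\to0.$$
*In that case the conclusion of Theorem 3.2 also holds.*

### A.2 Sufficiency: Sliding a Dial

**Definition A.2 (Dial).** Let $\mu$ be a mixed strategy and $q$ a positive integer. Cut $[0,q)$ into intervals of the form $[c,c')$, one of length $q\mu(a)$ for each action $a$ in the support of $\mu$. The *dial* of $\mu$ with period $q$ is the $q$-periodic function on $\mathbb R$ that equals $a$ on the interval of $a$. Its restriction to $\mathbb Z$ is a strategy of level $q$.

**Lemma A.3 (Sliding).** *Let $x:\mathbb Z\to S_1$ be $p$-periodic, and let $y$ be the dial, with period $q$, of a mixed strategy $\mu$ on $S_2$. If $d>0$ is an integer linear combination of $p$ and $q$, then*
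$$\big|u_1^{\mathrm{uf}}(x,y)-u_1(\operatorname{fld}(x),\mu)\big|\le \frac{|S_2|\,d}{q}.$$

*Proof.* For real $h$, put
$$\Phi(h)=\big\langle u_1(x(t),\,y(t+h))\big\rangle .$$

*The function $\Phi$ has period $d$.* It has period $q$ because $y$ does. It has period $p$ because replacing $t$ by $t+p$ changes neither the average nor $x(t)$. So $d$ is a period as well.

*It stays close to $\Phi(0)$.* Let $0\le h\le d$. Then $y(t+h)=y(t)$ unless $t\in[c-d,c)$ for some cut point $c$ of the dial. There are at most $|S_2|$ cut points per period, and each such interval contains $d$ integers. Since payoffs lie in $[0,1]$,
$$|\Phi(h)-\Phi(0)|\le |S_2|\,d/q.$$
By periodicity, this holds for every real $h$.

*Its mean is $u_1(\operatorname{fld}(x),\mu)$.* If $h$ is uniform on $[0,q)$, then $y(t+h)$ has distribution $\mu$ for each $t$. Thus $\mathbb E\,\Phi(h)=\langle u_1(x(t),\mu)\rangle=u_1(\operatorname{fld}(x),\mu)$.

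Since $\Phi(0)=u_1^{\mathrm{uf}}(x,y)$, averaging the last display over $h$ proves the lemma. ∎

**Proof of Theorem 3.2 and of sufficiency in Theorems 3.1 and A.1.** Every finite game has a mixed Nash equilibrium [6]. Let $\sigma$ be any such equilibrium. Fix levels $\tau_1,\tau_2$ and an integer linear combination $d>0$ of them. Let $s_i$ be the dial of $\sigma_i$ with period $\tau_i$, and put
$$\delta=\frac{\max\{|S_1|,|S_2|\}\cdot d}{\min\{\tau_1,\tau_2\}}.$$

By Lemma A.3, the payoff of any strategy $x$ of player 1 against $s_2$ is within $\delta$ of $u_1(\operatorname{fld}(x),\sigma_2)$. This last quantity is at most $u_1(\sigma)$. It equals $u_1(\sigma)$ when $x=s_1$, because every action in the support of $\sigma_1$ is a best response to $\sigma_2$. The same holds with the players exchanged. Therefore $s=(s_1,s_2)$ is a $2\delta$-NE, and
$$|u_i^{\mathrm{uf}}(s)-u_i(\sigma)|\le\delta,\qquad |\operatorname{fld}(s_i)(a)-\sigma_i(a)|\le 1/\tau_i\quad(a\in S_i).$$
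The second inequality holds because the number of integers in an interval is within 1 of its length.

For Theorems 3.1 and 3.2, take $d=|\tau_1(n)-\tau_2(n)|$, and play arbitrarily at the finitely many stages where this is zero. For Theorem A.1, take $d=\gcd(\tau_1(n),\tau_2(n))$, which is allowed by Bézout's identity. In both cases $\delta\to0$ by hypothesis. ∎

### A.3 Necessity: The Hide-and-Seek Games

In *hide-and-seek on $k$ sites*, each player picks a site. If the sites agree, the seeker gets 1 and the hider 0. Otherwise the payoffs are reversed. The case $k=2$ is Matching Pennies.

**Lemma A.4 (Copying).** *Suppose the hider has level $q$, and the positive integer $g$ divides both players' levels. Then every $\epsilon$-NE satisfies $2\epsilon\ge g/q-1/k$.*

*Proof.* Let $v$ be the frequency of matches in the $\epsilon$-NE. The seeker may repeat the hider's moves in rounds $1,\dots,g$ forever, since $g$ divides the seeker's level. Both sequences then have period $q$ and match in at least $g$ rounds per period. Hence $v+\epsilon\ge g/q$.

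The hider may stay forever at the site the seeker visits least, where matches have frequency at most $1/k$. Hence $v-\epsilon\le1/k$. Subtracting the two inequalities gives the claim. ∎

**Proof of necessity in Theorems 3.1 and A.1.** Suppose $\tau_1(n)=\tau_2(n)$ infinitely often. Lemma A.4 with $k=2$ and $g=q$ gives $\epsilon_n\ge1/4$ at those stages. This completes Theorem 3.1.

Suppose instead that the levels are not almost coprime. Then there are a player $i$ and an integer $k\ge2$ with $\gcd(\tau_1(n),\tau_2(n))/\tau_i(n)\ge2/k$ infinitely often. Let player $i$ hide among $k$ sites. Lemma A.4 gives $\epsilon_n\ge1/(2k)$ at those stages. This completes Theorem A.1. ∎

### A.4 Remarks: Smaller Games and Least Periods

The proofs above use neither of the following remarks.

**Remark A.5 (Two actions suffice).** Li and Deng's counterexamples for Theorem A.1 are $2\times2$ games. We recover this refinement by combining our two-deviation argument with their observation that frequencies along a residue class are discrete.

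Let $g=\gcd(\tau_1,\tau_2)$ and $0<\theta\le g/(2\tau_2)$. Player 1 picks $a\in\{-1,1\}$, player 2 picks $b\in\{0,1\}$, and before rescaling the payoffs are $u_1=-u_2=a(b-\theta)$. Consider any profile $(x,y)$.

- On each residue class modulo $g$, the mean of $y$ is a multiple of $g/\tau_2$, so it is either 0 or at least $2\theta$. Player 1 earns at least $\theta$ by playing $-1$ on classes of the first kind and $1$ on the others.
- Player 2's two constant strategies give player 1 the payoffs $-\theta\langle x\rangle$ and $(1-\theta)\langle x\rangle$, one of which is at most 0.

So every $\epsilon$-NE has $2\epsilon\ge\theta$. With $\theta=1/k$ and player $i$ in the second role, this game can replace hide-and-seek in the proof of Theorem A.1. For the bound $\gamma/8$ in Section 4, give the second role to the player of lower level, take $\theta=\gamma/2$, and rescale each payoff $u$ to $(1+u)/2$.

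**Remark A.6 (Least periods).** Suppose that a strategy of level $\tau$ must have least period exactly $\tau$. Restrict to games with at least two actions per player, so that such strategies exist. All three theorems still hold.

To see this, label the actions by distinct real numbers, let $\omega$ be a primitive $\tau$-th root of unity, and put $F(x)=\sum_{t=1}^{\tau}x(t)\omega^t$ for $\tau$-periodic $x$. If $x$ also has a period $e$ with $0<e<\tau$, then $F(x)=\omega^eF(x)$, so $F(x)=0$. Changing one move per cycle of such an $x$ makes $F$ nonzero, and so makes the least period $\tau$. This change moves every payoff and frequency by at most $1/\tau$.

Consequently, an $\epsilon_n$-NE under either convention yields an $(\epsilon_n+3/m_n)$-NE under the other, with the same limiting payoffs and foldings.
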